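# Policy Iteration for Average Cost Markov Decision Processes with General State Space and Vanishing Minorization

Claude

*Autonomous unpublished manuscript*

***Abstract*—Meyn's convergence theorem for average cost policy iteration requires the generated policies to share a minorization with a fixed constant. Here the constant is replaced by a nonincreasing sequence $\delta_n$ which may tend to zero. If $\sum\delta_n=\infty$, then from almost every initial state the costs decrease to the infimum over all strategies satisfying a transversality condition. If $\liminf n\delta_n$ exceeds an explicit constant, and the optimality equation has a solution obeying a growth condition and a moment condition, then the relative value functions remain uniformly bounded from below and almost decreasing. A countable-state example shows that the divergence condition is sharp, and that the order $1/n$ cannot be improved.**

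**The first result also allows all irreducibility assumptions on the iterates to be removed, provided each greedy policy is mixed with the initial policy at a slowly vanishing rate. The initial policy must be regular, and must have a petite set outside which the one-step cost exceeds its average cost by a margin. For controllable linear systems with square-integrable noise and a continuous cost of quadratic growth, this mixed algorithm converges to the optimal cost from every initial state.**

***Index Terms*—Howard's algorithm, Markov decision processes, minorization, Poisson equation, policy iteration algorithm.**

## I. Introduction

The policy iteration algorithm (PIA) of Howard [12] alternates between solving Poisson's equation for the current policy and choosing a policy which is greedy for the solution. It produces policies $w_n$, average costs $\eta_n$, and relative value functions $h_n$. This paper asks how much irreducibility these policies must have for the algorithm to converge.

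For general state spaces the basic result is due to Meyn [13, Th. 4.4]. Given a stabilizing initial policy and a norm-like cost, the $h_n$ are uniformly bounded from below and almost decreasing, and therefore converge. No blanket stability is needed. It is assumed, however, that the resolvents $K_n$ of the generated chains satisfy

$$K_n(x,\cdot)\ge\delta\,\nu(\cdot),\qquad x\in S,\quad n\ge0, \tag{1}$$

where $S$ is a sublevel set of the cost, and neither $\delta>0$ nor $\nu$ depends on $n$. This is a hypothesis on the entire future of the algorithm. It can fail when the controller is able to slow the process down, or when the noise is degenerate.

Other analyses of the PIA cover finite unichain models [11], Borel models with unbounded costs [10], and Feller models with noncompact action sets [7]. Dekker [8] shows that compact action sets allow nonconvergence even with finitely many states. For diffusions with near-monotone cost, nondegeneracy supplies the required uniformity [2], [3]. Policy-independent accessibility is also assumed in recent work on relative value iteration [4] and natural policy gradient [15]. For finite models, [16] enforces it through a fixed exploration probability, at the price of a loss in performance. We know of no convergence theorem on a general state space in which the minorization may degenerate along the iterations.

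We replace $\delta$ in (1) by a nonincreasing sequence $\delta_n$ and obtain the following.

1) If $\sum\delta_n=\infty$, then for almost every initial state $\lim\eta_n$ is the infimum of the cost over the strategies satisfying a transversality condition (Theorem 5.2).
2) The conclusions of [13, Th. 4.4] persist when $\liminf n\delta_n>2$, provided the optimality equation has a solution satisfying a growth condition and a moment condition (Theorem 4.2). If $\inf\delta_n>0$ the proviso is unnecessary, so Meyn's theorem is a special case.
3) Statement 1) fails for every summable sequence with $\delta_0\le1/16$, and statement 2) fails for a sequence with $n\delta_n\to1/8$ (Theorem 6.1).
4) If each greedy policy is mixed with $w_0$ at a slowly vanishing rate, then 1) holds with a minorization assumed for $w_0$ alone (Theorem 7.1).

The comparison of $h_n$ with $h_{n-1}$ through a potential kernel is taken from [13], which builds on [17]. Under (1), the errors in this comparison are summable. In the setting of 1) they need not be, and the $h_n$ need not be uniformly bounded from below. The new step is to show that a running maximum of suitably tilted iterates nevertheless yields a subsolution of the optimality equation.

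Sections II and III describe the model and the algorithm. Convergence is treated in Section IV and optimality in Section V. Section VI contains the counterexample, and Section VII the mixed algorithm and its application to linear systems.

## II. Markov Chains with and Without Control

### A. General State-Space Markov Chains

Let $P$ be a transition function on a Borel space $\mathbf X$, and let $c\colon\mathbf X\to[1,\infty)$ be measurable. The resolvent satisfies

$$K:=\sum_{t=0}^\infty2^{-t-1}P^t,\qquad PK=KP=2K-I. \tag{2}$$

A set $C$ is *petite* if $K(x,\cdot)$ dominates a fixed nonzero measure for $x\in C$. A $\psi$-irreducible chain is *$c$-regular* if $\mathbf X$ is a countable union of sets on each of which the expected cost to reach any given set of positive $\psi$-measure is bounded. We use three known facts.

F1) A $\psi$-irreducible chain is $c$-regular if $PV\le V-\varepsilon c+b\mathbf 1_C$ for a finite function $V$ bounded from below, a petite set $C$, and constants $\varepsilon>0$, $b<\infty$ [14, Th. 14.2.3].

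F2) A $c$-regular chain has a unique invariant probability $\pi$. Moreover $\eta:=\pi(c)<\infty$, and $N^{-1}\sum_{t<N}P^tc(x)\to\eta$ for every $x$ [13, Th. 4.1].

F3) If the chain is $c$-regular and $\{Kc\le\eta\}$ is petite, then Poisson's equation

$$Ph=h-c+\eta \tag{3}$$

has a finite solution which is bounded from below [13, Th. A.1].

The letter $b$, with or without a subscript, denotes a finite constant which may change from line to line.

### B. MDP's

The model has a Borel action space $\mathcal A$, admissible sets $\mathcal A(x)$, a measurable transition function $P_a(x,\cdot)$, and a measurable cost $c(x,a)\in[1,\infty)$. Continuity is not assumed.

A *policy* is a measurable map $w$ with $w(x)\in\mathcal A(x)$. It defines $P_w$ and $c_w$, and is *regular* if its chain is $c_w$-regular. A *strategy* $\xi$ is any nonanticipative, possibly randomized, rule for choosing admissible actions $a_t$. Its cost is

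$$J(\xi,x)=\limsup_{N\to\infty}\frac1N\sum_{t<N}\mathbf E^\xi_x[c(\Phi_t,a_t)].$$

A triplet $(w_*,h_*,\eta_*)$ solves the optimality equations if

$$h_*(x)+\eta_*=\min_{a\in\mathcal A(x)}[c(x,a)+P_ah_*(x)],\qquad x\in\mathbf X, \tag{4}$$

with the minimum attained at $w_*(x)$.

An example to keep in mind is the linear system

$$\Phi_{t+1}=A\Phi_t+Ba_t+W_{t+1},\qquad \Phi_t\in\mathbb R^d,\quad a_t\in\mathbb R^p, \tag{5}$$

with i.i.d. disturbance. In [13], condition (1) is verified for a quadratic cost and Gaussian noise of full rank. If the noise is discrete or absent, a feedback law need not give a $\psi$-irreducible chain at all.

## III. The Policy Iteration Algorithm

We allow the search to widen as the algorithm proceeds. Fix sets $\mathcal A_0(x)\subset\mathcal A_1(x)\subset\cdots\subset\mathcal A(x)$ with union $\mathcal A_\infty(x)$. *Howard's algorithm* is the case $\mathcal A_n(x)\equiv\mathcal A(x)$; the general case is needed in Section VII.

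Write $P_n,K_n,c_n,\pi_n$ for the objects associated with $w_n$, and $\eta_n=\pi_n(c_n)$. The evaluation step takes $h_n$ to be the smallest solution of (3) which is bounded from below and satisfies $\nu(h_n)=0$, where $\nu$ is given in H2) below. This is the version used in [13]. The improvement step is

$$w_n(x)\in\arg\min_{a\in\mathcal A_n(x)}[c(x,a)+P_ah_{n-1}(x)]. \tag{6}$$

The two conclusions of [13, Th. 4.4] are as follows.

P1) $\inf_{n,x}h_n(x)>-\infty$.

P2) There are constants $\alpha_n\downarrow1$ and $\beta_n\downarrow0$ such that $g_n=\alpha_nh_n+\beta_n$ is nonincreasing in $n$.

Our standing assumptions are these.

H1) Whenever the algorithm has produced $h_{n-1}$, problem (6) has a measurable solution.

H2) The policy $w_0$ is regular and $w_0(x)\in\mathcal A_0(x)$. There are a constant $\theta>\eta_0$, a probability $\nu$, and numbers $1\ge\delta_0\ge\delta_1\ge\cdots>0$ such that each policy $w_n$, $n\ge0$, produced by the algorithm satisfies

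$$K_n(x,\cdot)\ge\delta_n\big[1-K_nc_n(x)/\theta\big]^+\nu(\cdot),\qquad x\in\mathbf X. \tag{7}$$

Inequality (7) asks for accessibility only where the cost is low.

*Lemma 3.1:* Suppose that $K_n(x,\cdot)\ge\delta_n\nu$ for $x$ in a measurable set $S$. Then (7) holds if either $K_nc_n\ge\theta$ on $S^c$, or $c_n\ge\theta$ on $S^c$.

*Proof:* The first case is immediate. In the second, let $\tau=\min\{t\ge0:\Phi_t\in S\}$. The strong Markov property gives $K_n(x,\cdot)\ge\delta_n\mathbf E_x[2^{-\tau}]\nu$, and

$$\mathbf E_x[2^{-\tau}]\ge K_n(x,S)\ge1-K_nc_n(x)/\theta.\qquad\square$$

By the first case, assumptions A1)–A3) of [13] imply H1) and H2) with $\theta=2\eta_0$ and $\delta_n\equiv\delta$. The second case admits near-monotone costs in the sense of Borkar [6], including bounded ones.

## IV. Convergence for General Processes

Define

$$q_n=\frac1{\theta-\eta_n},\qquad R_n=\theta\sum_{k=1}^n\frac{q_{k-1}-q_k}{\delta_k},\qquad f_n=q_nh_n-R_n. \tag{8}$$

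With this normalization the iterates are exactly monotone, however small the $\delta_n$ may be.

*Theorem 4.1:* Under H1) and H2) the PIA is well defined for every $n$, and

1) each $w_n$ is regular, the costs $\eta_n$ decrease to a limit $\eta_\infty$, and $h_n\ge-\theta/\delta_n$;
2) $f_n\le f_{n-1}$, and for every $x\in\mathbf X$ and $a\in\mathcal A_n(x)$,

$$f_n(x)+q_n\eta_n\le q_{n-1}c(x,a)+P_af_{n-1}(x). \tag{9}$$

*Proof:* By (7) the set $\{K_0c_0\le\eta_0\}$ is petite. Hence F3) provides a function to which Lemma A.1 applies, and this gives $h_0$.

Suppose $h_{n-1}$ has been constructed. Since $w_{n-1}(x)\in\mathcal A_n(x)$, we have $c_n+P_nh_{n-1}\le h_{n-1}+\eta_{n-1}$. Lemma A.1 with $V=h_{n-1}$ and $\lambda=\eta_{n-1}$ gives 1). Its bounds (18) and (19) combine to give

$$h_n\le h_{n-1}+(\eta_{n-1}-\eta_n)\,q_n\,(h_n+\theta/\delta_n).$$

Multiply by $q_{n-1}$ and use $(\eta_{n-1}-\eta_n)q_nq_{n-1}=q_{n-1}-q_n$. The result is $f_n\le f_{n-1}$. Poisson's equation now yields

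$$f_n+q_n\eta_n=q_nc_n+P_nf_n\le q_{n-1}c_n+P_nf_{n-1},$$

and (9) follows from (6). □

In particular $|h_n|\le b_n(1+|h_0|)$. The sequences $q_n$ and $q_n\eta_n$ decrease to $q_\infty>0$ and $q_\infty\eta_\infty$, and $R_n$ increases to a limit $R_\infty\le\infty$.

To obtain P1) and P2) when $\delta_n\to0$ we use one further condition. Its growth bound plays the role of condition (39) of [13].

H3) The algorithm is Howard's. Equation (4) has a finite solution $(w_*,h_*,\eta_*)$ with $0\le h_*\le b_n(1+|h_n|)$ for every $n$, and $\sup_t\nu P_{w_*}^t|h_0|<\infty$.

*Theorem 4.2:* Suppose that H1) and H2) hold.

1) If $R_\infty<\infty$, then P2) holds and $h_n$ converges pointwise to a function $h\colon\mathbf X\to[-\infty,\infty)$ with $\nu(h)=0$. Moreover,

$$h(x)+\eta_\infty=\inf_a\,[c(x,a)+P_ah(x)],\qquad x\in\mathbf X, \tag{10}$$

where the infimum is over those $a\in\mathcal A_\infty(x)$ for which $P_ah_n(x)<\infty$ for some $n$.

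2) If $\inf\delta_n>0$, then $R_\infty<\infty$, and P1) and P2) hold.

3) If H3) holds and

$$\liminf_{n\to\infty}n\delta_n>\frac\theta{\theta-\eta_*}, \tag{11}$$

then $R_\infty<\infty$, properties P1) and P2) hold, and $\eta_\infty=\eta_*$. □

The proof is in Appendix B. Part 2) contains [13, Th. 4.4]. Under H3) we have $\eta_*\le\eta_0$, so for $\theta=2\eta_0$ the right side of (11) is at most two.

## V. Optimality

When $R_\infty=\infty$ the functions $h_n$ need not have a limit. The next result provides a substitute.

*Theorem 5.1:* Suppose that H1) and H2) hold and that $\sum\delta_n=\infty$. For each $k\ge0$ there is a measurable $u_k\colon\mathbf X\to[-\infty,\infty)$ such that $u_k\le b_k(1+|h_k|)$, $\nu(u_k)\ge0$, and

$$u_k(x)+\eta_\infty\le c(x,a)+P_au_k(x) \tag{12}$$

whenever $a\in\mathcal A_\infty(x)$ and $P_a|h_k|(x)<\infty$.

*Proof:* The algorithm restarted at $w_k$ satisfies the same hypotheses, so we may take $k=0$. Fix $0<\rho\le q_\infty\eta_\infty$ and put

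$$M_N=\max_{0\le n\le N}(f_n+\rho n),\qquad\mu_N=\nu(M_N).$$

Since $f_0\le M_N\le f_0+\rho N$, each $\mu_N$ is finite.

We first show that $\mu_N\uparrow\infty$. Otherwise, since $\nu(f_n)=-R_n$, we would have $R_n\ge\rho n-b$ for all $n$. Summation by parts and the monotonicity of $\delta_n$ would then give

$$\begin{aligned}\theta q_0&\ge\sum_{n=1}^N\delta_n(R_n-R_{n-1})=\delta_NR_N+\sum_{n=1}^{N-1}(\delta_n-\delta_{n+1})R_n\\&\ge\rho\sum_{n=1}^N\delta_n-b\delta_1,\end{aligned}$$

which is impossible for large $N$.

Next we bound $M_N-\mu_N$ from above. For $1\le n\le N$, inequality (9) with $a=w_0(x)$ gives

$$f_n+\rho n\le q_0c_0+P_0M_N,$$

because $\rho\le q_n\eta_n$. The same bound holds for $n=0$ by Poisson's equation. Thus $M_N\le q_0c_0+P_0M_N$, and Lemma A.2 gives

$$M_N-\mu_N\le b(1+|h_0|),$$

with $b$ independent of $N$ and $\rho$. Let $u^\rho=\limsup_N(M_N-\mu_N)$. It obeys the same bound, and $\nu(u^\rho)\ge0$ by Fatou's lemma.

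Now let $a\in\mathcal A_j(x)$ with $P_a|h_0|(x)<\infty$. In the maximum defining $M_N$, bound the terms with $n\le j$ by $f_0+\rho j$, and apply (9) to the others. At the point $x$ this gives

$$M_N-\mu_N\le\max\big\{f_0+\rho j-\mu_N,\;\;q_jc(x,a)-q_\infty\eta_\infty+\rho+P_a(M_N-\mu_N)\big\}.$$

As $N\to\infty$ the first entry tends to $-\infty$, and Fatou's lemma applies to the second. The sets $\mathcal A_j(x)$ increase, so we may then let $j\to\infty$ to obtain

$$u^\rho(x)\le q_\infty[c(x,a)-\eta_\infty]+\rho+P_au^\rho(x).$$

Finally put $u_0=q_\infty^{-1}\limsup_{i\to\infty}u^{\rho/i}$. One more application of Fatou's lemma gives $\nu(u_0)\ge0$ and (12). □

Call a strategy $\xi$ *tempered at $x$* if, for some $k$, the expectation $\mathbf E_x^\xi|h_k(\Phi_t)|$ is finite for all $t$ and

$$\liminf_{t\to\infty}t^{-1}\mathbf E_x^\xi|h_k(\Phi_t)|=0.$$

A transversality condition is needed to deduce optimality even under (1); see [13, Sec. V], and [3] for diffusions. Optimality within a restricted class is likewise familiar in total cost problems [5].

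*Theorem 5.2:* Suppose that H1) and H2) hold and that $\sum\delta_n=\infty$. There is a set $\mathbf X_0$ with $\nu(\mathbf X_0)=\pi_0(\mathbf X_0)=1$ such that, for $x\in\mathbf X_0$,

$$\eta_\infty=\inf\big\{J(\xi,x):\ \xi\text{ is tempered at }x\text{ and }a_t\in\mathcal A_\infty(\Phi_t)\text{ for all }t\big\}.$$

In particular, if some strategy which is optimal from such an $x$ is tempered at $x$, then Howard's algorithm converges to the optimal cost from $x$.

*Proof:* Let $\mathbf X_0=\bigcap_k\{u_k>-\infty\}$, so that $\nu(\mathbf X_0)=1$. Since $P_0|h_k|<\infty$, inequality (12) applies with $a=w_0(x)$ and shows that $\mathbf X_0$ is absorbing for $P_0$. By Lemma A.1, $\pi_0$ is absolutely continuous with respect to $\sum_t\nu K_0^t$. Hence $\pi_0(\mathbf X_0)=1$.

Let $x\in\mathbf X_0$. Suppose that $\xi$ uses actions from $\mathcal A_\infty$ and that $\mathbf E_x^\xi|h_k(\Phi_t)|<\infty$ for $t\le N$. Then $P_{a_t}|h_k|(\Phi_t)<\infty$ a.s. for $t<N$, and iterating (12) gives

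$$u_k(x)+N\eta_\infty\le\mathbf E_x^\xi\Big[\sum_{t<N}c(\Phi_t,a_t)+b_k\big(1+|h_k(\Phi_N)|\big)\Big]. \tag{13}$$

If $\xi$ is tempered, divide by $N$ and pass to a subsequence along which the last term vanishes. This gives $\eta_\infty\le J(\xi,x)$.

Conversely, $P_k^th_k=h_k-\sum_{i<t}P_k^i(c_k-\eta_k)$ is $o(t)$ at every point by F2). As $h_k$ is bounded from below, $w_k$ is tempered. Its cost $\eta_k$ tends to $\eta_\infty$. □

## VI. Sharpness

*Theorem 6.1:* Let $\{\delta_n\}$ be positive and nonincreasing, with $\delta_0\le1/16$. There is a countable-state MDP with norm-like cost and optimal cost $\eta_*=1$, in which every policy is regular, and a run of Howard's algorithm with the following properties. The minimizers in (6) are unique, H1)–H3) hold with this sequence and $\theta=2\eta_0$, and an optimal policy is tempered at every state. Moreover:

1) if $\sum\delta_n<\infty$, then $\eta_\infty>\eta_*$ and $\{h_n\}$ does not converge;
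2) if $\delta_n=1/(8n+16)$, then P2) fails.

*Proof:* The model has two hubs. Each successive policy lingers at the hub which its predecessor left at once. Corridors of increasing length conceal the $k$th lingering action until iteration $k$; such delay lines are also used in lower bounds for finite models [9].

Put $e_0=1$, and define

$$\ell_k=4\delta_k,\quad e_{k+1}=(1-2\ell_{k+1})e_k,\quad r_k=k+8,\quad\zeta_k=\frac{e_k}{(k+1)r_k},\quad C_k=2+\frac2{\zeta_k}. \tag{14}$$

Note that $C_k>kr_k$. The states are the hubs $0,1$ and the corridor states $(k,j)$, $1\le j\le k$. Let $i_k\in\{0,1\}$ be the parity of $k$, and let $(k,0)$ stand for the hub $i_k$. The actions are as follows.

- At $(k,j)$, *advance* moves to $(k,j-1)$ at cost $r_k$, and *exit* moves to $i_k$ at cost $C_k$.
- At either hub, *switch* moves to the other hub at cost $1$.
- For each $k\ge0$, the hub $i_k$ has an action $\mathsf a_k$. It moves to the other hub with probability $\ell_k$, moves to $(k,k)$ with probability $\zeta_k$, and otherwise stays. Its cost is
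$$1+e_k(1+\ell_k)-k\zeta_k(r_k-1-e_k)\ \ge\ 1.$$

We give the countable action space any compact metric topology, so that the cost is norm-like. Under any policy and from any initial state, the chain stays in a finite set from which $0$ is accessible. Hence every policy is regular, and its Poisson equation has a unique solution up to a constant. Always switching gives the optimal cost $1$, and this policy is tempered.

Let $w_n$ use $\mathsf a_n$ at $i_n$, switch at $i_{n+1}$, and advance at $(k,j)$ exactly when $j\le n+1$. Substitution in (3) shows that $\eta_n=1+e_n$ and

$$h_n(i_n)-h_n(i_{n+1})=e_n,\qquad h_n(k,j)-h_n(i_k)=\begin{cases}j(r_k-\eta_n),&j\le n+1,\\C_k-\eta_n,&j>n+1.\end{cases} \tag{15}$$

We claim that $w_{n+1}$ is the unique greedy policy for $h_n$. We compare the values of $c+P_ah_n$ after subtracting the value of $h_n$ at the relevant hub.

At $(k,j)$, exiting has value $C_k$. If $j\le n+2$, advancing has value at most $kr_k<C_k$. If $j>n+2$, it has value $r_k+C_k-\eta_n>C_k$.

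At a hub $i$, let $z=h_n(1-i)-h_n(i)$. Switching has value $1+z\le2$. An action $\mathsf a_k$ with $k>n+1$ has value at least $1-\frac14+2>2$. For $k\le n+1$, the value of $\mathsf a_k$ is

$$1+e_k+\ell_k(e_k+z)+k\zeta_k(e_k-e_n). \tag{16}$$

For $k\le n$ this is at least $1+e_n$, because $e_k\ge e_n=|z|$. At $i_n$ we have $z=-e_n$, so switching is strictly best. At $i_{n+1}$ we have $z=e_n$, and for $k=n+1$ the value (16) is at most

$$1+e_{n+1}(1+\ell_{n+1})+\ell_{n+1}e_n=1+e_n(1-2\ell_{n+1}^2)<1+e_n.$$

So $\mathsf a_{n+1}$ is strictly best there, and the claim is proved.

Take $\theta=2\eta_0=4$, and let $\nu$ be the point mass at $0$. On the corridors $K_nc_n\ge c_n/2>\theta$. At the hubs $K_n(x,\{0\})\ge\ell_n/4=\delta_n$. Thus H2) holds by Lemma 3.1.

For H3), let $h_*$ vanish at the hubs and let $h_*(k,j)=j(r_k-1)$. This solves (4) with $\eta_*=1$, the minimizing actions being switch and advance. By (15), $h_*\le2(1+|h_n|)$. Also $\nu P_{w_*}^t|h_0|\le1$.

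Finally, $h_n(1)=(-1)^{n+1}e_n$. If $\sum\delta_n<\infty$, then $\lim e_n>0$, which proves 1). In case 2), $e_n=2/(n+2)$, so the bounded sequence $h_n(1)$ has infinite variation. Under P2) it would equal $(g_n(1)-\beta_n)/\alpha_n$ with three bounded monotone sequences and $\alpha_n\ge1$, and would therefore have finite variation. □

In this example $K_n(x,\{i_n\})\ge1/4$ at both hubs. It is therefore not enough for (1) to hold at every second iteration, or to hold with a measure $\nu$ depending on $n$.

The example also shows that our results strictly extend [13]. If $\delta_n\to0$, then $K_n(i_n,\{i_n\})\to1$, so (1) fails for every $\delta$ and $\nu$. Yet Theorem 4.2 applies when $\delta_n=2/(n+32)$, and Theorem 5.2 applies whenever $\sum\delta_n=\infty$.

## VII. Models Without Irreducibility

Since $\delta_n$ may tend to zero, H2) can be enforced by a perturbation which disappears in the limit. Mixing the greedy action with a fixed rule is the standard $\varepsilon$-greedy device [18, Sec. 5.4]; related uses in average cost problems appear in [1] and [16].

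Fix increasing sets $D_n(x)\subset\mathcal A(x)$ which contain $w_0(x)$, with union $D_\infty(x)$, and numbers $1=\gamma_0\ge\gamma_1\ge\cdots>0$ tending to zero. The *mixed algorithm* computes

$$v_n(x)\in\arg\min_{a\in D_n(x)}[c(x,a)+P_ah_{n-1}(x)].$$

The randomized policy $w_n$ then uses $w_0(x)$ with probability $\gamma_n$, and $v_n(x)$ otherwise. We assume that $v_n$ can be chosen measurably. This is automatic when $D_n(x)$ consists of the values at $x$ of finitely many policies.

*Theorem 7.1:* Let $w_0$ be regular. Suppose that for a measurable set $S$ and some $\theta>\eta_0$ we have $c(x,a)\ge\theta$ whenever $x\notin S$, and that

$$\sum_{t=0}^mP_0^t(x,\cdot)\ge\kappa\,\nu(\cdot),\qquad x\in S, \tag{17}$$

for some $m\ge1$, $\kappa\in(0,1]$, and probability $\nu$. Suppose also that $\sum\gamma_n^m=\infty$.

Then every policy of the mixed algorithm is regular. For $\pi_0$-almost every $x$, the costs $\eta_n$ decrease to the infimum of $J(\xi,x)$ over the strategies which are tempered at $x$ and use actions from $D_\infty$.

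*Proof:* Enlarge the action space to pairs $(a,\gamma)$, meaning that $w_0(x)$ is used with probability $\gamma$ and $a$ otherwise. The sets $\mathcal A_n(x)=D_n(x)\times[\gamma_n,1]$ increase. Since $w_0(x)\in D_n(x)$, the pair $(v_n(x),\gamma_n)$ solves (6).

We have $P_n\ge\gamma_nP_0$, so (17) gives $K_n(x,\cdot)\ge2^{-m-1}\kappa\gamma_n^m\,\nu$ on $S$. By Lemma 3.1, H2) holds with $\delta_n=2^{-m-1}\kappa\gamma_n^m$. Hence Theorems 4.1 and 5.1 apply.

Let $a\in D_\infty(x)$ with $P_a|h_k|(x)<\infty$. Recall that $P_0|h_k|<\infty$. For each $\gamma\in(0,1)$, inequality (12) for the pair $(a,\gamma)$ gives

$$u_k(x)+\eta_\infty\le(1-\gamma)[c(x,a)+P_au_k(x)]+\gamma\big[c_0(x)+b_kP_0(1+|h_k|)(x)\big].$$

Letting $\gamma\downarrow0$ proves (12) for the action $a$ itself. The proof of Theorem 5.2, including (13), now applies to strategies with actions in $D_\infty$. □

Condition (17) holds for some $m$, $\kappa$, and $\nu$ whenever $S$ is petite for $w_0$ [14, Sec. 5.5]. The schedule $\gamma_n=1/\log(n+e)$ works for every $m$. Nothing is assumed about the chains of other policies, which may be transient or have many recurrent classes.

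The exceptional set cannot be removed in general. Let state $1$ be absorbing with cost $2$. At state $2$ the controller may stay or move to $1$, each at cost $1$, and $w_0$ moves. With $\nu$ concentrated at $1$ we find $\eta_n=2$ and $h_n(2)=-1/\gamma_n$, whereas the optimal cost from state $2$ is $1$.

For the linear model, both the exceptional set and the transversality condition disappear.

*Theorem 7.2:* Consider (5) with $(A,B)$ controllable and $\mathbf E|W_1|^2<\infty$. Let $c\ge1$ be continuous, with

$$b^{-1}(|x|^2+|a|^2)\le c(x,a)\le b(1+|x|^2+|a|^2).$$

Choose $F$ with $(A-BF)^d=0$, and let $w_0(x)=-Fx$. Let $D_n(x)=\Gamma_n\cup\{-Fx\}$, where the $\Gamma_n$ are finite sets increasing to a dense subset of $\mathbb R^p$. If $\sum\gamma_n^d=\infty$, then the mixed algorithm satisfies

$$\eta_n\downarrow\inf_\xi J(\xi,x)\qquad\text{for every }x\in\mathbb R^d,$$

where the infimum is over all strategies.

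*Proof:* The law $\nu:=P_0^d(x,\cdot)$ does not depend on $x$ and is invariant. The function $V=\sum_{t<d}P_0^tc_0$ has quadratic growth and satisfies $P_0V=V-c_0+\nu(c_0)$. By Lemma A.1, $w_0$ is regular and $|h_0(x)|\le b(1+|x|^2)$. Theorem 7.1 applies with $S=\mathbb R^d$ and $m=d$.

Fix $x$ and a strategy $\xi$ with $J(\xi,x)<\infty$. Its states $\Phi_t$ and actions $a_t$ are square integrable, and $\liminf_tt^{-1}\mathbf E|\Phi_t|^2=0$. Choose $y$ with $u_0(y)>-\infty$, and put $z_t=(A-BF)^t(y-x)$. The actions $a_t-Fz_t$ drive the system from $y$ along the path $\Phi_t+z_t$.

Round the first $N$ of these actions to points of $\bigcup_n\Gamma_n$ within distance $\varepsilon$. This changes the states up to time $N$ by at most $b_N\varepsilon$. Apply (13) to the rounded strategy and let $\varepsilon\downarrow0$. By dominated convergence,

$$u_0(y)+N\eta_\infty\le\mathbf E\Big[\sum_{t<N}c(\Phi_t+z_t,\,a_t-Fz_t)+b\big(1+|\Phi_N+z_N|^2\big)\Big].$$

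Since $z_t=0$ for $t\ge d$, division by $N$ along a suitable subsequence gives $\eta_\infty\le J(\xi,x)$. The reverse inequality for the infimum holds because $\eta_n=J(w_n,x)$. □

The cost here need not be convex, and the disturbance may be discrete or identically zero.

## VIII. Conclusions and Extensions

For nonincreasing minorization constants, divergence of $\sum\delta_n$ is the exact condition which guarantees the conclusion of Theorem 5.2. Under H3), the threshold for almost monotone convergence of the relative value functions has order $1/n$. Several questions remain.

1) The best constant in (11) is not determined. For the parameters of Section VI it lies between $1/8$ and $4/3$.
2) We do not know whether the exponent $m$ in Theorem 7.1 can be reduced.
3) For the mixed algorithm we have proved convergence of the costs only. Conditions on the model under which its relative value functions also converge would be of interest.

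## Appendix A: Poisson's Equation

Consider an uncontrolled chain with finite cost $c\ge1$. Given $\theta>0$, $\delta\in(0,1]$, and a probability $\nu$, put $s=\delta[1-Kc/\theta]^+$. Assume throughout that $Q:=K-s\otimes\nu$ is a nonnegative kernel, and set

$$G=\sum_{t=0}^\infty Q^t,\qquad U=GKc.$$

The construction below is that of [13] and [17]. We include the proof because the constants matter.

*Lemma A.1:* Suppose that $V$ is finite and bounded from below, and that $PV\le V-c+\lambda$ with $\lambda<\theta$. Then the chain is $c$-regular, $\pi=\nu G/\nu G1$, and $\eta=\pi(c)\le\lambda$. The functions $V$ and $U$ are finite and $\nu$-integrable. The function $h=U-\eta G1$ solves (3), satisfies $\nu(h)=0$, and obeys

$$(\theta-\eta)\,G1\le h+\theta/\delta, \tag{18}$$

$$h\le V-\nu(V)+(\lambda-\eta)\,G1. \tag{19}$$

In particular, $h$ is the smallest solution of (3) which is bounded from below and has $\nu$-mean zero.

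*Proof:* Since $P^tV\le V+t\lambda$, the function $KV$ is finite, and (2) gives $KV\le V-Kc+\lambda$. If $s$ vanished identically, then $KV\le V-(\theta-\lambda)$, which is impossible for a function bounded from below. So $s(x)>0$ for some $x$, and it follows that $\nu(V)<\infty$.

Normalize so that $\nu(V)=0$, and let $v=\sup V^-$. Then $QV=KV$, and iteration gives

$$\sum_{t<N}Q^t(Kc-\lambda)\le V-Q^NV\le V+vQ^N1. \tag{20}$$

We also have

$$Kc\ge\theta-(\theta/\delta)s,\qquad\sum_{t<N}Q^ts=1-Q^N1. \tag{21}$$

Hence $(\theta-\lambda)G1\le V+v+\theta/\delta$. It follows that $Q^N1\to0$ and $Gs=1$, and (20) yields $U-\lambda G1\le V$. Thus $G1$ and $U$ are finite and $\nu$-integrable.

Since $\nu Gs=1$, we have $\nu GK=\nu GQ+\nu=\nu G$. So $\pi=\nu G/\nu G1$ is invariant for $K$, and by (2) also for $P$. Therefore $\eta=\pi(Kc)=\nu(U)/\nu G1\le\lambda$, and $\nu(h)=0$. Inequality (19) is a restatement of $U-\lambda G1\le V$, and (18) follows from (21).

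Because $\nu(h)=0$, we have $h=Kc-\eta+Qh=K(c+h)-\eta$. Applying $P$ and using (2) gives (3).

It remains to prove regularity. From $Gs=1$ we obtain $\sum_{t\ge1}K^t(x,\cdot)\ge\nu$ for every $x$, so the chain is $\psi$-irreducible. Choose $\theta'\in(\lambda,\theta)$. The set $C=\{Kc<\theta'\}$ is petite, and since $Kc\ge c/2$,

$$KV-PKV=V-KV\ge Kc-\lambda\ge\tfrac12(1-\lambda/\theta')\,c-\lambda\mathbf 1_C.$$

Now apply F1) to $KV$. The last assertion of the lemma is (19) with $\lambda=\eta$. □

*Lemma A.2:* In the setting of Lemma A.1, $U\le b(1+|h|)$. If $g$ is measurable, $|g|\le b_1(1+|h|)$, and $g\le rc-\lambda'+Pg$ for constants $r\ge0$ and $\lambda'$, then

$$g-\nu(g)\le rU-\lambda'G1.$$

*Proof:* The first bound follows from (18) and $U=h+\eta G1$. Since $U\ge G1\ge1$, we also have $|g|\le b_2U$. Moreover $KU\le U+\nu(U)<\infty$, so we may apply $K$ to the inequality for $g$. By (2) this gives $g\le rKc-\lambda'+Kg$.

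The function $\tilde g=g-\nu(g)$ therefore satisfies $\tilde g\le rKc-\lambda'+Q\tilde g$. Iterate this inequality. The remainder vanishes, because

$$Q^N|\tilde g|\le b_3Q^NU=b_3\sum_{t\ge N}Q^tKc\to0.\qquad\square$$

## Appendix B: Proof of Theorem 4.2

*Proof of 1):* Put

$$g_n=\frac{f_n+R_\infty}{q_\infty}=\frac{q_n}{q_\infty}h_n+\frac{R_\infty-R_n}{q_\infty}.$$

By Theorem 4.1 this sequence is nonincreasing, which is P2). Its limit $h$ is also the limit of $h_n$, and $\nu(h)=0$ by monotone convergence.

For an action $a$ allowed in (10), monotone convergence in (9) gives $h(x)+\eta_\infty\le c(x,a)+P_ah(x)$. For the reverse inequality let $f_\infty=\lim f_n=q_\infty h-R_\infty$. The action $w_n(x)$ is allowed in (10), and

$$f_n+q_n\eta_n=q_nc_n+P_nf_n\ge q_\infty c_n+P_nf_\infty\ge\inf_a\,[q_\infty c(\cdot,a)+P_af_\infty].$$

Let $n\to\infty$. □

*Proof of 2):* With $\delta=\inf\delta_n$ we have $R_\infty\le\theta q_0/\delta$ and $h_n\ge-\theta/\delta$. Now apply 1). □

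*Proof of 3):* Write $P_*=P_{w_*}$ and $e_n=\eta_n-\eta_*$, and let $G_n$ be the kernel of Appendix A for $w_n$. By (4), $h_*\le c_n-\eta_*+P_nh_*$. Lemma A.2 gives

$$h_*-\nu(h_*)\le h_n+e_nG_n1. \tag{22}$$

Integration with respect to $\nu$ shows that $e_n\ge0$. Set $q_*=1/(\theta-\eta_*)$ and $p_n=q_n-q_*=q_nq_*e_n\ge0$.

Let $y_n=f_n-q_nh_*$. In (9) take $a=w_*(x)$, and substitute $c_{w_*}=\eta_*+h_*-P_*h_*$. This gives

$$y_n\le P_*y_{n-1}+(q_{n-1}-q_n)(h_*+\eta_*)-q_ne_n.$$

Iterate from $n=N$ down to $n=1$, and integrate with respect to $\nu$. By H3), $\nu P_*^t(|h_0|+h_*)$ is bounded in $t$. Also $\sum_n(q_{n-1}-q_n)\le q_0$, and $\nu(y_N)=-R_N-q_N\nu(h_*)$. Hence, with $b$ independent of $N$,

$$\sum_{n=1}^Np_n=q_*\sum_{n=1}^Nq_ne_n\le q_*(R_N+b). \tag{23}$$

By (11) there are $\rho>0$ and $b_1\ge0$ such that $\rho\theta q_*<1$ and $1/\delta_n\le b_1+\rho n$ for all $n$. Summation by parts gives

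$$R_N\le\theta\sum_{n=1}^N(p_{n-1}-p_n)(b_1+\rho n)\le\theta(b_1+\rho)p_0+\theta\rho\sum_{n=1}^Np_n.$$

Together with (23), this shows that $R_\infty<\infty$ and $\sum p_n<\infty$. Therefore P2) holds and $\eta_\infty=\eta_*$.

For P1), insert (18) in (22) and multiply by $q_*$. Since $q_*(1+q_ne_n)=q_n$, we obtain

$$q_nh_n\ge q_*[h_*-\nu(h_*)]-\theta p_n/\delta_n.$$

Because $p_k\downarrow0$ and $\delta_k$ is nonincreasing,

$$\frac{\theta p_n}{\delta_n}\le\theta\sum_{k>n}\frac{p_{k-1}-p_k}{\delta_k}=R_\infty-R_n.$$

Thus $h_n\ge-\nu(h_*)-R_\infty/q_*$ for every $n$. □
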